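# Neural Complexity and the Cost of Randomized Information: the Hilbert Space Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approximating the elements of an ellipsoid in a Hilbert space generally takes fewer neurons than deterministic observations. We ask how the two numbers compare when the observations may be randomized, and show that they then agree up to lower order terms. Suppose that $k$ neurons are necessary and sufficient for error $\varepsilon$. For every ellipsoid, the number of observations needed for root mean square error $\varepsilon$ lies between $k-6\sqrt k$ and $k$. For nonadaptive observations it lies between $k-11$ and $k$. The square root cannot be improved in general, and for Sobolev ellipsoids the number is $k-\Theta(\sqrt{k/\ln k})$. This gives the exact asymptotic complexity of Monte Carlo approximation in Hilbert spaces, and shows that adaption helps there. Asymptotic equality of the two complexities is also obtained for the mean error.

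## 1 Introduction

Kon and Plaskota (2000) measure the cost of building a network for an unknown element $f$ by two numbers. *Information complexity* counts observations of $f$, with no restriction on the approximation. *Neural complexity* counts dictionary elements in the approximation, with no restriction on what is known about $f$.

They solve one problem exactly. In it, $f$ belongs to an ellipsoid in a Hilbert space, any continuous linear functional can be observed, and the neurons are the principal axes. The optimal procedure observes the leading coefficients of $f$ and discards the smallest of them. For semi-axes $j^{-p}$ it keeps, asymptotically, a fraction $2p/(2p+1)$.

The same paper introduces randomization, and discusses its effect on each complexity separately. Here we ask a question that links the two. *How does the randomized information complexity of an ellipsoid compare with its neural complexity?* Are the discarded observations merely the price of determinism? Can a randomized method even use fewer observations than any network needs neurons?

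There is a hint in the literature. Novak (1992) determined the optimal *linear* randomized methods for this problem; see also Mathé (1991). His formula for the root mean square error with $n$ observations coincides with the formula for the best $n$-term error in Example 2 of Kon and Plaskota (2000).

For nonlinear and adaptive methods, the published lower bounds known to us lose constant factors. A typical one bounds the error with $n$ observations from below by the $2n$th semi-axis divided by $\sqrt2$. See Wasilkowski (1989), Heinrich (1992) and Novak (1992), and the recent accounts of Krieg, Novak and Ullrich (2024) and Krieg and Ullrich (2026). The two complexities themselves typically differ only by a constant factor, so such bounds cannot answer our question.

We show that the coincidence extends to all methods. Let $k$ be the neural complexity. For every ellipsoid and every $\varepsilon$, the randomized information complexity is at most $k$ and at least $k-6\sqrt k$. If the observations are nonadaptive, at most $11$ of them can be saved, whatever nonlinear processing is used.

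The remaining gap is real. For some ellipsoids adaptive methods save a multiple of $\sqrt k$ observations. For the semi-axes $j^{-p}$, the largest possible saving has the exact order $\sqrt{k/\ln k}$. Adaption is known to help for some randomized linear problems in Banach spaces; see Heinrich (2024) and Kunsch, Novak and Wnuk (2024). We know of no earlier example with Hilbert spaces and arbitrary linear functionals.

Our lower bounds use the averaging technique of Bakhvalov (1959). The idea of using a nearly Gaussian measure inside an ellipsoid to obtain an exact constant comes from Pinsker (1980).

Section 2 contains definitions and the upper bound. Arbitrary information is treated in Section 3, and nonadaptive information in Section 4. In Section 5 we replace the root mean square error by the mean error, which is the criterion of Kon and Plaskota. Section 6 determines the second order term for Sobolev ellipsoids.

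## 2 The complexities to be compared

Let $F$ be a real Hilbert space with orthonormal basis $\{\xi_j\}$, and write $f_j=\langle f,\xi_j\rangle$. For $\gamma_1\ge\gamma_2\ge\cdots\ge0$ with $\gamma_j\to0$, let
$$\mathcal F=\Big\{f\in F:\ \sum_j f_j^2/\gamma_j\le1\Big\},$$
where $f_j=0$ if $\gamma_j=0$. Given $\varepsilon>0$, we put
$$\mu_j=\varepsilon^2/\gamma_j,\qquad \pi_j=(1-\mu_j)_+,\qquad \nu=\nu(\varepsilon)=\sum_j\pi_j,\qquad q(f)=\sum_j\mu_jf_j^2 .$$
Let $m$ be the number of indices with $\mu_j\le1$, so that $\sum_{j\le m}\mu_j=m-\nu$. We identify the span of $\xi_1,\dots,\xi_m$ with $\mathbb R^m$.

### 2.1 Randomized information complexity

A deterministic method $A$ observes continuous linear functionals of $f$ one after another. It chooses each functional, and the moment to stop, from the values seen so far. It then returns an element $A(f)\in F$ determined by these data. A randomized method also depends on a random parameter. All maps are assumed jointly measurable.

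If $N$ denotes the number of observations, the cost and the error of a randomized method are
$$\sup_{f\in\mathcal F}\mathbb E N\qquad\text{and}\qquad\sup_{f\in\mathcal F}\big(\mathbb E\|f-A(f)\|^2\big)^{1/2}.$$
We write $\mathrm{IC}^{\rm rms}(\varepsilon)$ for the infimum of the costs of methods with error at most $\varepsilon$. We write $\mathrm{IC}^{\rm non}(\varepsilon)$ for the same infimum over *nonadaptive* methods, in which the functionals and their number depend only on the random parameter.

Two standard facts will be used throughout. First, $\mathcal F=\{q\le\varepsilon^2\}$. By scaling, error $\varepsilon$ on $\mathcal F$ is therefore equivalent to mean squared error $M$ on $\{q\le M\}$, for any $M>0$ that we choose.

Second, consider a deterministic method on $\mathbb R^m$. We may assume that its output lies in $\mathbb R^m$, and that it observes $\langle f,e_1\rangle,\dots,\langle f,e_N\rangle$ with orthonormal $e_i\in\mathbb R^m$. Let $P$ be the orthogonal projection onto their span. If $g$ is standard Gaussian then, given the data, $(I-P)g$ is standard Gaussian on the kernel of $P$. This follows by induction on the observations; see Traub, Wasilkowski and Woźniakowski (1988).

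### 2.2 Neural complexity

Following Kon and Plaskota, $\mathrm{NC}^{\rm wor}(\varepsilon)$ is the least $k$ such that every $f\in\mathcal F$ is within $\varepsilon$ of a linear combination of $k$ of the $\xi_j$. The next lemma restates their formula and Novak's upper bound.

**Lemma 1** *We have $\mathrm{NC}^{\rm wor}(\varepsilon)=\lceil\nu\rceil$ and $\mathrm{IC}^{\rm rms}(\varepsilon)\le\mathrm{IC}^{\rm non}(\varepsilon)\le\nu$.*

**Proof.** Let $r_j\in[0,1]$ be a finitely supported sequence. Lay half-open intervals of lengths $r_j$ end to end, and select the indices whose intervals meet a uniformly shifted copy of $\mathbb Z$. Index $j$ is selected with probability $r_j$, and at most $\lceil\sum r_j\rceil$ indices are selected. Observe the selected coefficients and return the corresponding projection of $f$.

We call this *coordinate sampling with rates $r_j$*. Its cost is $\sum r_j$, and its mean squared error is $\sum(1-r_j)f_j^2$. For $r_j=\pi_j$ the latter is at most $q(f)$. This proves both upper bounds, since for each $f$ some realization is at least as good as the average.

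Conversely, $f=\xi_1+\dots+\xi_m$ has $q(f)=m-\nu$, and its squared $k$-term error is at least $m-k$. Hence $k\ge\nu$ neurons are necessary. □

## 3 Arbitrary information

**Theorem 1** *For every ellipsoid and every $\varepsilon>0$,*
$$\nu-5\sqrt\nu\ \le\ \mathrm{IC}^{\rm rms}(\varepsilon)\ \le\ \nu .$$

**Proof.** We may assume $\nu>25$. Let $\zeta$ be standard Gaussian in $\mathbb R^m$, and let $g=\sqrt m\,\zeta/\|\zeta\|$. Then
$$g_j^2=\mathbb E(\zeta_j^2\mid g).\tag{1}$$
Hence $\sum\pi_jg_j^2$ has mean $\nu$ and variance at most $2\sum\pi_j^2\le2\nu$. Since $q(g)=m-\sum\pi_jg_j^2$, Cantelli's inequality shows that the event
$$G=\{q(g)\le M\},\qquad M=m-\nu+\sqrt{2\nu},$$
has probability at least $1/2$.

Take a method of cost $n$ with mean squared error at most $M$ on $\{q\le M\}$, and fix its random parameter. When it stops, extend $e_1,\dots,e_N$ to an orthonormal basis, using only the data, so that the output lies in the span of the first $\min(N+1,m)$ vectors. Put $y_i=\langle g,e_i\rangle$.

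Given $y_1,\dots,y_i$, the rest of $g$ is uniform on a sphere in the orthogonal complement of $e_1,\dots,e_i$. Therefore $y$ has the same distribution as $g$. For any $\delta>0$ we have
$$\|g-A(g)\|^2\ \ge\ m-\sum_{i\le\min(N+1,m)}y_i^2\ \ge\ m-(1+\delta)(N+1)-W,\tag{2}$$
where
$$W=\max_{0\le l\le m}\ \sum_{i\le l}(y_i^2-1-\delta)\ \ge\ 0 .$$

By the inequality of Kingman (1962), a random walk whose i.i.d. steps have mean $-\delta$ and variance $v$ has expected supremum at most $v/(2\delta)$. The variable $W$ is a convex function of $(y_i^2)$. So (1), Jensen's inequality and Kingman's inequality give $\mathbb EW\le1/\delta$, and hence $\mathbb E(W\mid G)\le2/\delta$.

Averaging (2) over the random parameter and over $g$ conditioned on $G$, we get
$$M\ge m-(1+\delta)(n+1)-2/\delta .$$
The best choice of $\delta$ yields
$$\nu-\sqrt{2\nu}\ \le\ n+1+2\sqrt{2(n+1)} .$$
If $n+1\le\nu$, then $n\ge\nu-3\sqrt{2\nu}-1\ge\nu-5\sqrt\nu$. Otherwise there is nothing to prove. □

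Thus $\mathrm{IC}^{\rm rms}(\varepsilon)/\mathrm{NC}^{\rm wor}(\varepsilon)\to1$ as $\varepsilon\to0$ for every infinite dimensional ellipsoid, with no regularity assumption on the $\gamma_j$. For instance, if $\gamma_j\approx j^{-2p}$, where $\approx$ means that the ratio tends to one, then
$$\mathrm{IC}^{\rm rms}(\varepsilon)\ \approx\ \frac{2p}{2p+1}\,\varepsilon^{-1/p}.$$
Coordinate sampling turns each observation into one neuron. It is therefore asymptotically optimal in both resources at once.

## 4 Nonadaptive information

A nonlinear method can exploit the knowledge that $f$ lies in $\mathcal F$. We shall give it the exact value of $q(f)$, and show that without adaption this is worth only a bounded number of observations.

**Lemma 2** *If $g$ is standard Gaussian in $\mathbb R^d$ and $Q$ is a polynomial of degree at most two, then*
$$\mathbb E\,\big\|\mathbb E(g\mid Q(g))\big\|^2\le10 .$$

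**Proof.** After a rotation and removal of a constant, $Q=\sum_iQ_i$ with $Q_i=a_ig_i^2+c_ig_i$. Let $V_i=2a_i^2+c_i^2$ be the variance of $Q_i$, and let $V=\sum V_i$. Coordinates with $V_i=0$ contribute nothing, and we omit them.

Let $h$ denote differential entropy, and let $\mathcal N(X)=e^{2h(X)}/(2\pi e)$. We use the bound $\mathcal N(X)\le\operatorname{Var}X$ and the entropy power inequality, which says that $\mathcal N(X+Y)\ge\mathcal N(X)+\mathcal N(Y)$ for independent $X,Y$ with densities and finite variances; see Cover and Thomas (2006).

We first show that $\mathcal N(Q_i)\ge V_i/40$. Put $X=2a_ig_i+c_i$. The map $g_i\mapsto Q_i$ is at most two-to-one, so
$$h(Q_i)\ge h(g_i)+\mathbb E\ln|X|-\ln2 .$$
Bounding the density of $X$ gives $\mathbb P(|X|\le x)\le x/(|a_i|\sqrt{2\pi})$. We also have $\mathbb P(|X|\le x)\le x/|c_i|$. Indeed, if $a_i\ne0$ and $0<x<c_i$, the density increases on $[-x,c_i]$, and this interval has probability at most $1/2$. The other cases are symmetric or trivial.

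Together the two bounds give $\mathbb P(|X|\le x)\le x/x_0$, where $x_0^2=V_i/(1+1/\pi)$. Hence $\mathbb E\ln|X|\ge\ln x_0-1$, and
$$\mathcal N(Q_i)\ge\frac{V_i}{4e^2(1+1/\pi)}\ge\frac{V_i}{40}.$$

Now let $B$ be a set of indices with $\sum_{i\in B}V_i\le V/2$, and let $g_B=(g_i)_{i\in B}$. The relative entropy of a distribution with respect to the standard Gaussian is at least half the squared norm of its mean. We apply this to the conditional law of $g_B$ given $Q$. Writing $I$ for mutual information, we obtain
$$\mathbb E\|\mathbb E(g_B\mid Q)\|^2\le2I(g_B;Q)=2h(Q)-2h\Big(\sum_{i\notin B}Q_i\Big)\le\ln80 .$$
There is an index $i_0$ such that both $\{i<i_0\}$ and $\{i>i_0\}$ can serve as $B$. The coordinate $i_0$ contributes at most $1$, and $1+2\ln80<10$. □

**Theorem 2** *For every ellipsoid and every $\varepsilon>0$,*
$$\nu-10\ \le\ \mathrm{IC}^{\rm non}(\varepsilon)\ \le\ \nu .$$

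**Proof.** Let $A$ be nonadaptive, with mean squared error at most $1$ on $\{q\le1\}$. For a standard Gaussian $g\in\mathbb R^m$, put
$$\hat g=\sqrt{q(g)}\;A\big(g/\sqrt{q(g)}\big).$$
Then $\mathbb E\|g-\hat g\|^2\le\mathbb E\,q(g)=m-\nu$.

Fix the random parameter. The projection $P$ is then fixed, and $\hat g$ is a function of $Pg$ and $q(g)$. Given $Pg$, the value $q(g)$ is a quadratic polynomial in the standard Gaussian vector $(I-P)g$. By Lemma 2, the mean squared error of $\hat g$ is at least $m-N-10$. Averaging over the random parameter gives $\mathbb EN\ge\nu-10$. □

## 5 The mean error

Kon and Plaskota define $\mathrm{IC}^{\rm ran}(\varepsilon)$ and $\mathrm{NC}^{\rm ran}(\varepsilon)$ by the requirement $\sup_{f\in\mathcal F}\mathbb E\|f-A(f)\|\le\varepsilon$. The costs are the worst case expected numbers of observations and of neurons, respectively. The leading constants change under this criterion, but the two complexities still agree.

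Assume that all $\gamma_j>0$ and that $\varepsilon^2<\gamma_1$. Put $w_0=1/\gamma_1$ and $w_j=1/\gamma_{j+1}-1/\gamma_j$ for $j\ge1$, and define
$$\Phi(t)=\Big(\sum_{j\ge0}w_j(t-j)_+^2\Big)^{1/2}.$$
The function $t-\varepsilon\Phi(t)$ is positive for small $t>0$ and tends to $-\infty$.

**Theorem 3** *Let $t>0$ maximize $t-\varepsilon\Phi(t)$. Then $\mathrm{NC}^{\rm ran}(\varepsilon)=t-\varepsilon\Phi(t)$, and*
$$\mathrm{NC}^{\rm ran}(\varepsilon)-4\sqrt t-1\ \le\ \mathrm{IC}^{\rm ran}(\varepsilon)\ \le\ \mathrm{NC}^{\rm ran}(\varepsilon).$$

**Proof.** Write $\Phi=\Phi(t)$. Since $\varepsilon\Phi'(t)=1$, the numbers $\rho_j=\varepsilon w_j(t-j)_+/\Phi$ sum to one. Draw $j$ with probability $\rho_j$, observe the first $j$ coefficients, and return the projection. The expected number of observations, and of neurons, is $t-\varepsilon\Phi$.

The tails $\sigma_j^2=\sum_{i>j}f_i^2$ satisfy $\sum w_j\sigma_j^2\le1$ on $\mathcal F$. By the Cauchy–Schwarz inequality, the mean error $\sum\rho_j\sigma_j$ is at most $\varepsilon$. So both complexities are at most $t-\varepsilon\Phi$.

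Let $v_j=(t-j+1)_+^2-(t-j)_+^2$. This sequence is nonincreasing, and $\sum v_j/\gamma_j=\Phi^2$. The element of $\mathcal F$ with coefficients $\sqrt{v_j}/\Phi$ has $k$-term error $(t-k)_+/\Phi$. Hence $\mathrm{NC}^{\rm ran}(\varepsilon)\ge t-\varepsilon\Phi$.

For the remaining bound, let $f$ be Gaussian with covariance $\operatorname{diag}(v_j)$. We have
$$v_j/\gamma_j\le2(t-j+1)_+/\gamma_j\le2\sum_iw_i(t-i)_+=2\Phi/\varepsilon .$$
So $q(f)$ has mean $(\varepsilon\Phi)^2$ and variance at most $4(\varepsilon\Phi)^3$. Since $\varepsilon\Phi\le t$, Cantelli's inequality shows that $G=\{\sqrt{q(f)}\le\varepsilon\Phi+\sqrt t\}$ has probability at least $1/2$.

Fix a deterministic method. Given its data, $f$ is Gaussian with some mean $\bar f$. Its covariance is $\operatorname{diag}(v_j)$ minus a nonnegative matrix of rank at most $N$. The error is at least the norm $X$ of the component of $f-\bar f$ orthogonal to $A(f)-\bar f$. By interlacing of eigenvalues, the conditional covariance $\Sigma$ of this component satisfies
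$$\operatorname{tr}\Sigma\ge\sum_{j>N+1}v_j=(t-N-1)_+^2,\qquad\|\Sigma\|\le v_1\le2t .$$
The conditional mean of $(X-\sqrt{\operatorname{tr}\Sigma})^2$ is at most $2\operatorname{tr}\Sigma^2/\operatorname{tr}\Sigma\le4t$.

Now take a randomized method of cost $n$, scaled to have mean error at most $\varepsilon\Phi+\sqrt t$ on $G$. Conditioning on $G$ gives
$$\varepsilon\Phi+\sqrt t\ \ge\ t-n-1-\sqrt{8t},$$
which proves the claim. □

For $\gamma_j\approx j^{-2p}$ we have $\Phi(t)^2\approx t^{2p+2}/((2p+1)(p+1))$, and therefore
$$\mathrm{IC}^{\rm ran}(\varepsilon)\ \approx\ \mathrm{NC}^{\rm ran}(\varepsilon)\ \approx\ \frac p{p+1}\Big(\frac{2p+1}{p+1}\Big)^{1/(2p)}\varepsilon^{-1/p}.$$

## 6 Example: Sobolev ellipsoids

We return to the root mean square error, and determine how much adaption can save.

**Theorem 4** *(i) Let $\gamma_j=j^{-2p}$ with $p>0$, and let $k=\mathrm{NC}^{\rm wor}(\varepsilon)$. As $\varepsilon\to0$,*
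$$k-\mathrm{IC}^{\rm rms}(\varepsilon)\ \asymp\ \mathrm{IC}^{\rm non}(\varepsilon)-\mathrm{IC}^{\rm rms}(\varepsilon)\ \asymp\ \sqrt{\frac{k}{\ln k}} .$$

*(ii) There is $c>0$ such that $\mathrm{IC}^{\rm rms}(\varepsilon)\le\nu-c\sqrt\nu$ for some ellipsoids and values of $\varepsilon$ with $\nu$ arbitrarily large.*

By Lemma 1 and Theorem 2, part (i) amounts to $\nu-\mathrm{IC}^{\rm rms}(\varepsilon)\asymp\sqrt{\nu/\ln\nu}$. In its proof we take $\varepsilon=m^{-p}$ with $m$ a large integer, so that $\mu_j=(j/m)^{2p}$ and $\nu\asymp m$. We put
$$J=\ln m,\qquad z=\sqrt{m/J}.$$
The letters $c,C$ denote positive constants that may depend on $p$.

### 6.1 An adaptive method

The idea is that of counting cards. Suppose $f$ lies on the boundary of the ellipsoid, and we have seen a random half of each of two blocks of coordinates. If a random estimate of $q(f)$ comes out too low, then the unseen halves tend to carry extra energy. The effect is stronger in the block with larger $\mu_j$, so we finish that block. The logarithm appears because the coordinates near $m$ can be sampled only sparsely, which makes the estimate noisier.

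**Lemma 3** *Let $P$ be the orthogonal projection onto a uniformly distributed $k$-dimensional subspace of $\mathbb R^d$, where $1\le k\le d/2$. Let $\beta=k/d$, and let $H$ be symmetric with trace zero. For a unit vector $f$, put*
$$Z_1=\beta^{-1}\|Pf\|^2-1,\qquad Z_2=\beta^{-2}\langle HPf,Pf\rangle-\langle Hf,f\rangle .$$
*Then, with an absolute constant $C$,*
$$\mathbb EZ_1=0,\qquad\|Z_1\|_{L_3}\le\frac C{\sqrt k},\qquad|\mathbb EZ_2|\le\frac{C\|H\|}k,\qquad\|Z_2\|_{L_3}\le\frac{C\|H\|}{\beta\sqrt d}.$$

**Proof.** We have $Pf=bf+\sqrt{b(1-b)}\,e$. Here $b$ has the beta distribution with parameters $k/2$ and $(d-k)/2$, and $e$ is independent of $b$ and uniform on the unit sphere of $f^\perp$. Thus $\|Pf\|^2=b$, $\mathbb Eb=\beta$ and $\|b/\beta-1\|_{L_6}\le C/\sqrt k$. Moreover,
$$\langle HPf,Pf\rangle=b^2\langle Hf,f\rangle+2b\sqrt{b(1-b)}\,\langle Hf,e\rangle+b(1-b)\langle He,e\rangle .$$
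The last two inner products have means $0$ and $-\langle Hf,f\rangle/(d-1)$. By concentration on the sphere, their $L_3$ norms are at most $C\|H\|/\sqrt d$. The bounds follow. □

For a finite set $I$ of indices, let $f_I$ be the corresponding projection of $f$, and call $\|f_I\|^2/|I|$ the *level* of $I$. We use two operations.

To *probe* $I$ with rank $k$ is to observe $Pf_I$, with $P$ as in Lemma 3. Let $\bar\mu_I$ be the mean of the $\mu_j$ on $I$, and let $H_I=\operatorname{diag}(\mu_j-\bar\mu_I)_{j\in I}$. The probe gives the estimate
$$S_I=\bar\mu_I\beta^{-1}\|Pf_I\|^2+\beta^{-2}\langle H_IPf_I,Pf_I\rangle\tag{3}$$
of $q(f_I)$.

To *sketch* a finite sum $\sum a_jf_j^2$ with $a_j\ge0$ is to observe $n$ functionals $\sum\sqrt{a_j}\,\zeta_jf_j$, with independent standard Gaussian coefficients $\zeta_j$, and average their squares. The result is the sum multiplied by a $\chi^2_n/n$ variable.

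**The blocks.** We work on $\{q\le M\}$ with $M=m-\nu\asymp m$. Let $d=2\lfloor\eta m\rfloor$, where $\eta\le1/20$ is a small constant, and let $L_0=\lceil\sqrt{mz}\,\rceil$. We define:

- $I_1$ and $I_2$, the intervals of $d$ indices starting at $\lceil m/4\rceil$ and $\lceil m/2\rceil$;
- the *shells* $(m-2L,m-L]$, for $L=L_0,2L_0,4L_0,\ldots$ with $L\le m/8$;
- the *core*, which consists of all other indices $j\le m-L_0$;
- $I_*=(m-L_0,m+L_0]$ and $I_{**}=(m+L_0,2m]$.

There are $O(J)$ shells. On a shell, $\pi_j\asymp L/m$ and $\|H_I\|\le CL/m$. On the core, $\pi_j\ge c$. The level $\ell$ of $I_1$ is at most a constant $C_1$, because $q(f)\le M$.

Coordinate sampling with rates $\pi_j$ has mean squared error $M-\Delta$, where
$$\Delta=M-\sum_j(1-\pi_j)f_j^2\ \ge\ \sum_{j>m}(\mu_j-1)f_j^2\ \ge\ c\,\frac{L_0}m\|f_{I_{**}}\|^2+c\sum_{j>2m}f_j^2 .\tag{4}$$

**The method.** It depends on small constants $\kappa,\eta,\theta$ and a large constant $K$, chosen in this order. The constants $c,C$ do not depend on $K$. Put $\Lambda=K\sqrt{mJ}$.

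First sketch $\|f_I\|^2$ for each shell and for $I_*$ and $I_{**}$, with $\lceil m^{1/4}\rceil$ observations each. Then apply the first of the following rules that fits.

(a) If $I$ is a shell or $I_*$, and its estimated level exceeds $2(C_1+1)$, use coordinate sampling. The rates are the $\pi_j$, increased by $z/|I|$ on one such $I$ and decreased by $z/d$ on $I_1$.

(b) If the estimate of $\|f_{I_{**}}\|^2$ exceeds $L_0$, use coordinate sampling with rates $\pi_j$.

(c) Otherwise, with probability $\theta$ run the *adaptive branch* described next. With probability $1-\theta$ use coordinate sampling with rates $(\pi_j-\theta b_j)/(1-\theta)$, where the $b_j$ are given below.

The adaptive branch observes the core completely. It probes $I_1$ and $I_2$ with rank $d/2$, and each shell with rank $\lceil L^2/m\rceil$. It sketches $\sum_{j\in I_*\cup I_{**}}(1-\pi_j)f_j^2$ with $\lceil z/\sqrt J\rceil$ observations. All these operations are independent. Adding the exact core term, the estimates (3) and the sketch gives an estimate $S$ of $\sum_{j\le2m}(1-\pi_j)f_j^2$.

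Let $Y_i$ be the squared norm of the observed projection of $f_{I_i}$, and put
$$T=\kappa(Y_2-Y_1)+M-S,\qquad u=\tanh(T/\Lambda).$$
With probability $(1+u)/2$ observe the remaining half of $f_{I_2}$, and otherwise that of $f_{I_1}$. Return the sum of the observed projections, ignoring the sketches.

The numbers $b_j$ equal $1$ on the core, $3/4$ on $I_1\cup I_2$, $\lceil L^2/m\rceil/L$ on a shell, and $0$ elsewhere. For small $\theta$ and large $m$, all rates lie in $[0,1]$, and those on $I_1$ are bounded away from zero. Whichever rule applies, the expected total number of observations is $\nu+o(z)$.

**The error.** Call the difference between $M$ and the mean squared error the *gain*. Condition on the initial sketches, and suppose they are all correct within a factor $2$. We show that, for large $K$ and then large $m$,
$$\text{gain}\ \ge\ s\ell^2-s/2,\qquad\text{where }s=cz/K .\tag{5}$$

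Under rule (a) the gain is at least $z$. Under rule (b) it is $\Delta\ge cz$, by (4). Since $\ell\le C_1$, both imply (5) for large $K$.

Under rule (c), the shells and $I_*$ have bounded levels, and $\|f_{I_{**}}\|^2\le2L_0$. Put
$$U_i=Y_i-\mathbb EY_i,\qquad U=U_2-U_1,\qquad W=\mathbb E(Y_2-Y_1).$$
The unseen half of $f_{I_i}$ has squared norm $\mathbb EY_i-U_i$. Hence
$$\text{gain}=\Delta+\frac\theta2\big(W\,\mathbb Eu-\mathbb E(uU)\big).\tag{6}$$

Let $\Delta'=M-\mathbb ES$ and $\tau=\mathbb ET=\kappa W+\Delta'$. By Lemma 3 each probe has bias $O(1)$, so (4) gives $|\Delta'|\le C(\Delta+J)$.

The variable $T-\tau$ is a sum of independent centered terms $T_i$. One of them, $T_0$, comes from $I_1\cup I_2$. There is also one for each shell and one for the sketch. By Lemma 3, $T_0$ and the shell terms have $L_3$ norms at most $C\sqrt m$. The sketch term has $L_3$ norm at most $C\sqrt m\,J^{1/4}$. Therefore
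$$\sum_i\mathbb ET_i^2\le CJm,\qquad\sum_i\mathbb E|T_i|^3\le CJm^{3/2}.\tag{7}$$

We first bound $W\mathbb Eu$. Multiply the $T_i$ by independent random signs, and call their sum $\tilde T$. The function
$$\Psi(x)=\mathbb E\tanh\big((x+\tilde T)/\Lambda\big)$$
is odd and increasing. By (7) and Chebyshev's inequality, $\Psi'\ge c/\Lambda$ on $[-\Lambda,\Lambda]$ when $K$ is large.

Insert the signs one at a time, as in Lindeberg's method. This preserves the first two moments, so Taylor's formula and (7) give
$$|\mathbb Eu-\Psi(\tau)|\le\alpha,\qquad\alpha=CK^{-3}J^{-1/2}.$$
It follows that $\tau\,\mathbb Eu\ge c\min(\tau^2/\Lambda,|\tau|)-C\alpha^2\Lambda$. Since $W=(\tau-\Delta')/\kappa$, we obtain
$$W\,\mathbb Eu\ \ge\ c\min(\tau^2/\Lambda,|\tau|)-Cz/K^5-C(\Delta+J).\tag{8}$$
The constants here do not depend on $\theta$. We take $\theta$ so small that the last term uses up at most half of the $\Delta$ in (6).

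Suppose that $|\tau|>\Lambda$ or $|\Delta'|>\Lambda$. Since $|\mathbb E(uU)|\le C\sqrt m$, formulas (6) and (8) give a gain of at least $c\Lambda-C\sqrt m$. For large $K$ this implies (5).

In the remaining case, $|W|\le2\Lambda/\kappa$. The variance of the beta distribution gives
$$v_i:=\mathbb EU_i^2=\frac{\|f_{I_i}\|^4}{2(d+2)} .$$
The first term of $S_{I_i}$ in (3) is $2\bar\mu_{I_i}Y_i$. By Lemma 3, the second has covariance at most $C_2\eta v_i$ with $U_i$ in absolute value. Also $\bar\mu_{I_2}-\bar\mu_{I_1}\ge c_0>0$. Here $C_2$ and $c_0$ depend only on $p$. Choosing $\kappa=c_0/4$ and $C_2\eta\le c_0/4$, we get
$$\begin{aligned}-\mathbb E(T_0U)&\ge2\bar\mu_{I_2}v_2-2\bar\mu_{I_1}v_1-\tfrac{c_0}2(v_1+v_2)\\&\ge\tfrac{c_0}2(v_1+v_2)-2|v_2-v_1|\ \ge\ cm\ell^2-C|W| .\end{aligned}$$

Now expand $u$ in $T_0$ around $x=(T-T_0)/\Lambda$, which is independent of $(T_0,U)$. By (7) and $|\tau|\le\Lambda$, we have $c\le\mathbb E\tanh'(x)\le1$. Thus
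$$-\mathbb E(uU)\ \ge\ -\frac{\mathbb E\tanh'(x)}\Lambda\,\mathbb E(T_0U)-\frac{Cm^{3/2}}{\Lambda^2}\ \ge\ \frac{cz\ell^2}K-C-\frac{Cz}{K^2}.$$
With (6) and (8), the gain is at least $cz\ell^2/K-Cz/K^2-CJ$. This proves (5).

**Exchanging the gain for observations.** Lower the coordinate sampling rates on $I_1$ by $2s/d$ under rules (a) and (b), and by $2s/((1-\theta)d)$ under rule (c). The cost becomes $\nu-2s+o(z)$, and the mean squared error grows by $2s\ell$.

The initial sketches fail with probability at most $CJe^{-cm^{1/4}}$. The output is always an orthogonal projection of $f$, so its squared error is at most $\|f\|^2\le Mm^{2p}$. Since $2\ell-\ell^2\le1$, inequality (5) shows that the overall mean squared error is at most $M+3s/2+o(1)$.

The method therefore has error at most $\varepsilon'$ on $\mathcal F$ whenever
$$\varepsilon'^2=\varepsilon^2(1+x/M),\qquad1.6s\le x\le1.8s .$$
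For these values,
$$\nu(\varepsilon')\ge\sum_{j\le m}\big(1-\mu_j(1+x/M)\big)=\nu-x .$$
Hence $\nu(\varepsilon')-\mathrm{IC}^{\rm rms}(\varepsilon')\ge0.2s-o(z)$, which is of order $z$. The admissible intervals of $\varepsilon'$ have relative length of order $z/m$, and they move by a relative amount $O(1/m)$ when $m$ increases by one. So they cover all small $\varepsilon'$. This proves that the saving claimed in part (i) is attained.

For part (ii), take an ellipsoid of dimension $m=2d$, with $d$ even. Let $\mu_j=1/8$ on its first half $I_1$ and $\mu_j=3/8$ on its second half $I_2$. Use rule (c) alone, with no core, shells or sketches. The same proof applies with $J=1$ and $z=\sqrt m$. □

### 6.2 The lower bound

Under a standard Gaussian measure adaption is useless, but $q(f)$ fluctuates by about $\sqrt m$. We cancel this fluctuation by slightly changing the variances of coordinates near $m$. The change is spread over a logarithmic number of scales, which makes it expensive to detect.

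**The measure.** For $j=m-l$ with $m^{0.9}\le l\le m^{0.95}$, put
$$\delta_j=\frac{zm}{Jl^2},\qquad D_j=\frac{c_m}{Jl},$$
and put $\delta_j=D_j=0$ for all other $j\le m$. Let $\delta$ and $D$ be the corresponding diagonal matrices. Set $V=I-\delta$ and $H=\operatorname{diag}(\mu_j)V$. We choose $c_m$ so that $\operatorname{tr}HD=1$; then $c_m\to20$. For large $m$, direct calculation gives $\|\delta\|\le m^{-0.3}$ and
$$\|D\|\le m^{-0.9},\qquad\operatorname{tr}D\le C,\qquad D^2\le\frac{Cz}{m^2}\,\delta,\qquad D\le\frac{Cm^{-0.05}}z\,\delta .\tag{9}$$
Since $\pi_{m-l}\le Cl/m$, we also have
$$\operatorname{tr}VD=1+O(m^{-0.05}),\qquad\operatorname{tr}V-\operatorname{tr}H=\nu-\sum_j\pi_j\delta_j\ge\nu-Cz .\tag{10}$$

Write $f=V^{1/2}g$, and let $X=\langle Hg,g\rangle-\operatorname{tr}H=q(f)-\operatorname{tr}H$. Let $\mathbb P_t$ be the centered Gaussian law of $g$ with covariance $(I+tD)^{-1}$. With $\lambda=J^{1/40}$ and $t_0=2\lambda\sqrt m$, define
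$$\rho(dg)=\frac1{2z}\int_{-t_0}^{t_0}\mathbf 1\{|X|\le z\}\,\mathbb P_t(dg)\,dt .$$
Note that $t_0/z\le J$ for large $m$. We shall prove that $\rho$ has mass at least $1/2$, and that every deterministic method satisfies
$$\int\big(\|f-A(f)\|^2+N-\operatorname{tr}V\big)\,d\rho\ \ge\ -Cz .\tag{11}$$

This suffices. Indeed, $\rho$ is supported in $\{q\le M\}$ with $M=\operatorname{tr}H+z$. Averaging (11) over the random parameter of a method of cost $n$ gives $M+n-\operatorname{tr}V\ge-Cz$. By (10), $n\ge\nu-Cz$. Other values of $\varepsilon$ follow by monotonicity, since $\nu(m^{-p})$ has bounded increments in $m$.

**A change of measure.** Fix a deterministic method, and orthonormalize its functionals in the variable $g$. All estimates below are uniform in the method. Let $P$ be the projection onto the observed directions, and put $R=I-P$, $a=Pg$ and $b=Rg$. The data determine $P$ and $a$, and hence
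$$\chi=\operatorname{tr}P\delta,\qquad\iota=\operatorname{tr}PD^2,\qquad S=\langle Da,a\rangle-\operatorname{tr}PD,\qquad r=RDa .$$
Here $\chi$ is the penalty for observing coordinates of reduced variance, and $\iota$ controls what is learned about $t$. By (9),
$$\iota\le Cz\chi/m^2 .\tag{12}$$

Under $\mathbb P_0$, the three terms on the right of
$$\langle Dg,g\rangle-\operatorname{tr}D=S+2\langle r,b\rangle+\big(\langle Db,b\rangle-\operatorname{tr}RD\big)$$
are orthogonal. Comparing second moments gives
$$\mathbb E_0\big(S^2+4\|r\|^2\big)=2\,\mathbb E_0\big(\operatorname{tr}D^2-\operatorname{tr}RDRD\big)\le4\,\mathbb E_0\iota .\tag{13}$$

Let $|t|\,\|D\|\le1/4$, and put $G_t=(I+tRDR)^{-1}$ and $b_t=G_t^{1/2}b-tG_tr$. Completing the square in $b$ shows that, for every nonnegative or integrable $\varphi$,
$$\mathbb E_t\,\varphi(\text{data},b)=\mathbb E_0\big[\Lambda_t\,\varphi(\text{data},b_t)\big],\tag{14}$$
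where
$$\Lambda_t=\Big(\frac{\det(I+tD)}{\det(I+tRDR)}\Big)^{1/2}\exp\Big(-\frac t2\langle Da,a\rangle+\frac{t^2}2\langle G_tr,r\rangle\Big).$$
By the Schur complement formula, the ratio of determinants equals $\det(I+tPDP-t^2PDRG_tRDP)$. Therefore
$$\ln\Lambda_t=-\frac t2S+\frac{t^2}2\langle G_tr,r\rangle+O(t^2\iota).\tag{15}$$

**Reduction to a bounded penalty.** Put $Y=\langle Vb,b\rangle-\operatorname{tr}RV$. Let $Z=\langle V^{1/2}b,e\rangle$, where $e$ is a unit vector, determined by the data, whose span contains $A(f)-V^{1/2}a$. The squared error is at least $\langle Vb,b\rangle-Z^2$. Since $N\ge\operatorname{tr}P$, we have
$$\|f-A(f)\|^2+N-\operatorname{tr}V\ \ge\ \chi+Y-Z^2 .$$

Let $|t|\le t_0$. Under $\mathbb P_t$ and given the data, $b$ is Gaussian on the range of $R$ with covariance $G_t$. Its mean has norm at most $m^{-0.39}\|a\|$. By (9), $G_t\le2I$, and $G_t-I$ has trace norm at most $Ct_0$. Gaussian moment bounds now give, for every fixed $k$,
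$$\mathbb E_tZ^2\le Cm^{0.22},\qquad\mathbb E_t|Y|^k\le C_kt_0^k .\tag{16}$$
In particular $\int Z^2\,d\rho=o(z)$.

Consider the same method stopped as soon as $\chi$ exceeds $\lambda^2\sqrt m$, and mark its quantities by primes. Whether or not it is stopped early,
$$\chi+Y\ \ge\ \chi'/2+Y'-\big(|Y|+|Y'|-\lambda^2\sqrt m/2\big)_+ .$$
The bound (16) holds for both methods. Taking $k$ large, we see that the last term has $\rho$-integral $o(z)$. It is therefore enough to prove
$$\int(\chi/2+Y)\,d\rho\ \ge\ -Cz\tag{17}$$
for methods that always satisfy $\chi\le\lambda^2\sqrt m+1$.

**A typical event.** For such a method, (12) gives $\iota\le C\lambda^{-18}/m$. Put $t_1=\lambda^9\sqrt m$. From (15) and $\mathbb E_0\Lambda_{\pm t_1}=1$ we get
$$\mathbb E_0\exp\big(t_1|S|/2+t_1^2\|r\|^2/4\big)\le C .\tag{18}$$
For $|t|\le t_0$ we have $G_t\le2G_{2t}$. So (15) also gives $\Lambda_t^2\le C\Lambda_{2t}$, and hence $\mathbb E_0\Lambda_t^2\le C$.

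Let $\Gamma$ be the event on which
$$\|g\|^2\le2m,\qquad|X|,|Y|\le\lambda\sqrt m,\qquad|S|,\|r\|\le\lambda^{-8}/\sqrt m,$$
and both $\langle Hg,RDb\rangle$ and $\langle Vb,RDb\rangle$ are within $m^{-0.04}$ of $1$. We claim that $\mathbb P_0(\Gamma^c)=O(J^{-k})$ for every $k$.

For the displayed conditions this follows from (18) and Gaussian moment bounds. In particular, under $\mathbb P_0$ the variables $X$ and $Y$ are centered, with $L_k$ norms at most $C_k\sqrt m$.

The two inner products have conditional means $\operatorname{tr}HRDR$ and $\operatorname{tr}VRDR$. These differ from $\operatorname{tr}HD$ and $\operatorname{tr}VD$ by at most $2\operatorname{tr}PD$. So both means are $1+o(m^{-0.04})$, by (9) and (10). The deviations from the conditional means have second moments at most $3m\|D\|^2\le3m^{-0.8}$. Chebyshev's inequality proves the claim.

**The main estimate.** Let $X_t,Y_t$ be obtained from $X,Y$ by keeping the data and replacing $b$ with $b_t$. Let $\mathcal T=\{t:\ |t|\le t_0,\ |X_t|\le z\}$. By (14), the left side of (17) equals
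$$\mathbb E_0\ \frac1{2z}\int_{\mathcal T}\Lambda_t\,(\chi/2+Y_t)\,dt .\tag{19}$$
The event $\Gamma^c$ contributes at least $-o(z)$. Indeed, $\chi\ge0$, and two applications of the Cauchy–Schwarz inequality, together with (16), give
$$\mathbb E_0\big(\Lambda_t|Y_t|\mathbf 1_{\Gamma^c}\big)\le(\mathbb E_tY^2)^{1/2}\big(\mathbb E_0\Lambda_t^2\cdot\mathbb P_0(\Gamma^c)\big)^{1/4}\le Ct_0\,\mathbb P_0(\Gamma^c)^{1/4}.$$

Define
$$\Xi=1+\frac{|X|+|Y|}{\sqrt m},\qquad\sigma=\sqrt m\,\big(|S|+\|r\|+\sqrt\iota\,\big)+m^{-0.04}.$$
On $\Gamma$ we have $\Xi\sigma\le C\lambda^{-7}=o(1)$. Also, uniformly for $|t|\le t_0$,
$$b_t=b-\frac t2(RDb+2r)+O(\lambda^2m^{-0.3}),\qquad\|b_t-b\|\le C\lambda m^{0.1}.$$
Substituting this into the two quadratic forms, we find on $\Gamma$ that
$$X_t=X-tw+O(m^{0.21}),\qquad Y_t=Y-tw'+O(m^{0.21}).$$
Here $w=\langle Hg,RDb+2r\rangle$ and $w'=\langle Vb,RDb+2r\rangle$ do not depend on $t$, and both equal $1+O(\sigma)$.

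It follows that $\mathcal T$ has measure $2z(1+O(\sigma))$. For $t\in\mathcal T$ we have $|t|\le2\Xi\sqrt m$ and
$$Y_t=Y-X+O(z+\sigma|X|),\qquad\Lambda_t=1+O(\Xi\sigma),$$
the latter by (15). In particular $(2z)^{-1}\int_{\mathcal T}\Lambda_t\,dt=1+o(1)$ on $\Gamma$, so $\rho$ has mass at least $1/2$. Moreover, the random variable in (19) is, on $\Gamma$, at least
$$\chi/4+Y-X-Cz-C\sqrt m\,\Xi^2\sigma .$$

Now $\mathbb E_0(Y-X)=0$, and the part of $\mathbb E_0(\chi/4+Y-X)$ coming from $\Gamma^c$ is $o(z)$. Since $\mathbb E_0\Xi^4\le C$, inequalities (12) and (13) give
$$\sqrt m\;\mathbb E_0(\Xi^2\sigma)\le C\sqrt{m\,\mathbb E_0\sigma^2}\le C\sqrt{z\,\mathbb E_0\chi}+o(z).$$
Hence (19) is at least
$$\tfrac14\mathbb E_0\chi-C\sqrt{z\,\mathbb E_0\chi}-Cz\ \ge\ -C'z .$$
This proves (17), and completes the proof of Theorem 4. □

**Remark 1** We have not found the constant in Theorem 4(i), nor the best constant in Theorem 2. For the mean error, Theorem 3 only bounds the second order term.
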